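\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\Prog{\mathcal P}
\newcommand\Q{\mathcal Q}
\newcommand\Dup{\mathcal D}
\newcommand\R{\mathcal R}
\newcommand\CT{\mathcal C}
\renewcommand\AA{\mathbb A}
\newcommand\BB{\mathbb B}
\newcommand\CC{\mathbb C}
\newcommand\DD{\mathbb D}
\newcommand\EE{\mathbb E}
\newcommand\GG{\mathbb G}
\newcommand\HH{\mathbb H}
\newcommand\KK{\mathbb K}
\newcommand\ras{\twoheadrightarrow}
\newcommand\two{\rightsquigarrow}
\newcommand\dn{{\downarrow}}
\newcommand\at{\;@\;}
\newcommand\simp{\Longleftrightarrow}
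\newcommand\sta[1]{\langle #1\rangle}
\newcommand\st{\operatorname{st}}

\title{Keyed decreasing diagrams for Constraint Handling Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haemmerl\'e's rule-decreasingness criterion proves the confluence of
non-terminating Constraint Handling Rules (CHR) programs from their critical
peaks, but it fails on very simple programs that remove duplicate atoms. We
give a strictly more general sufficient criterion. A transition is labeled by
its rule and by the values of chosen head variables, and labels with a weak
termination property may be repeated in closing diagrams. For determinate
rules, those whose head determines their body atoms, duplicate removal itself
provides this property. The criterion covers a program that has no finite
rule-decreasing reduction-preserving completion, and a program to which no
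L-labeling in the sense of Zankl, Felgenhauer and Middeldorp applies. We also
prove that a confluent program of determinate single-headed rules stays
confluent when duplicate removal is added for all predicates, and that this
fails for two-headed rules.
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) is a concurrent language whose programs rewrite
multisets of atoms under a store of built-in constraints \citep{Fru09}. The
choice of a rule is never undone. One therefore wants programs to be confluent,
so that two computations from the same state can always be brought together.

For a terminating program, confluence amounts to the joinability of finitely
many critical peaks \citep{AFM99}. Without termination one can ask for strong
confluence of these peaks \citep{HF07}. \citet{Hae12} unified the two criteria
by means of the decreasing diagrams of \citet{vO94}. His
\emph{rule-decreasing} programs consist of a terminating \emph{inductive} part
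and a \emph{coinductive} part, whose rules may be used to close a peak only as
permitted by an order on rule names. To our knowledge, this is still the most
general criterion of its kind for CHR. Its author observed that it fails on
duplicate removal, a basic idiom of the language, and asked for techniques that
handle programs such as the following one.

\begin{example}[Counter]\label{ex:counter}
Let $\Prog^+$ be Haemmerl\'e's program
\[
\mathit{dup}\at p(x)\backslash p(x)\simp\top
\qquad\qquad
\mathit{succ}\at p(x)\simp p(s(x)).
\]
The state $\sta{p(x),p(x)}$ rewrites to $\sta{p(x),p(s(x))}$ and to
$\sta{p(x)}$. To join these states, the branch that has just used
$\mathit{succ}$ must use it again before it can use $\mathit{dup}$. No order on
the two rules allows this, and $\mathit{succ}$ cannot be put in the terminating
part.
\end{example}

In $\Prog^+$, a given instance of $\mathit{succ}$ fires only finitely often in
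each derivation. Even this weak form of termination fails in natural programs.

\begin{example}[Walkers]\label{ex:walk}
The next program moves walkers along the graph of a partial function and
records the vertices they have left.
\[
\begin{array}{lcl}
\mathit{fun}&\at&\mathit{next}(x,y)\backslash\mathit{next}(x,z)\simp y=z\\
\mathit{dup}_1&\at&\mathit{at}(x)\backslash\mathit{at}(x)\simp\top\\
\mathit{dup}_2&\at&\mathit{seen}(x)\backslash\mathit{seen}(x)\simp\top\\
\mathit{move}&\at&\mathit{next}(x,y)\backslash\mathit{at}(x)\simp
 \mathit{at}(y),\mathit{seen}(x)
\end{array}
\]
The peak between $\mathit{move}$ and $\mathit{dup}_1$ has the same defect as
before. Moreover, on a cyclic graph a single instance of $\mathit{move}$ can
fire infinitely often.
\end{example}

Later work on CHR has dealt with invariants and with confluence modulo
equivalence, using termination to pass from local confluence to confluence
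\citep{GF18,CK18}. In term rewriting, decreasing diagrams have been combined
with relative termination \citep{HM11}, and with terminating or confluent
subsystems \citep{HNOO19,SH24}. \citet{ZFM15} describe a general class of
labelings for linear systems, the \emph{L-labelings}. It contains the rule
labeling and labelings by relative termination, and is closed under
lexicographic products. One can also add derivable rules before applying a
criterion \citep{AT12,NFM15}. For abstract rewriting, decreasing diagrams are
complete \citep{EIR26}, but completeness does not supply a labeling that can be
checked on critical peaks.

This paper makes two contributions. In Section~\ref{sec:main} we prove that
\emph{key-decreasing} programs are confluent (Theorem~\ref{thm:main}). This
class contains all rule-decreasing programs and puts no syntactic restriction
on rules. Its inductive rules need not terminate and may occur anywhere in the
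order. In particular, a rule whose head determines its body atoms becomes
inductive once duplicates of its atoms can be removed, which settles both
examples. We show that the gain cannot be obtained from rule-decreasingness by
reduction-preserving completion, nor by using L-labelings. In
Section~\ref{sec:mod} we consider single-headed programs whose heads determine
their body atoms. We prove that adding duplicate removal for all predicates
preserves their confluence, however it was established
(Theorem~\ref{thm:mod}).

\section{Preliminaries on abstract confluence}

For a relation $\to$ we write $\leftarrow$ for its converse, $\to^=$ for its
reflexive closure, and $\ras$ or $\to^*$ for its reflexive and transitive
closure. A dot denotes composition. The relation is \emph{confluent} if any two
$\ras$-reducts of an element have a common reduct.

Let $(\to_\alpha)_{\alpha\in I}$ be a family of relations. For
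$\Gamma\subseteq I$, let $\to_\Gamma$ be the union of the $\to_\alpha$ with
$\alpha\in\Gamma$, and let $\sim_\Gamma$ be the equivalence it generates,
called \emph{conversion}. A preorder $\succcurlyeq$ on $I$ is
\emph{wellfounded} if its strict part $\succ$ is. We write $[\alpha]$ for the
equivalence class of $\alpha$, and $\dn\alpha$ for
$\{\gamma\mid\alpha\succ\gamma\}$. A \emph{local peak}
$e_l\leftarrow_\alpha e\to_\beta e_r$ is \emph{decreasing} if, for some $e'$,
\begin{equation}\tag{$\star$}
e_l\ras_{\dn\alpha}\cdot\to^=_{[\beta]}\cdot\ras_{\dn\alpha\cup\dn\beta}e'
\quad\text{and}\quad
e_r\ras_{\dn\beta}\cdot\to^=_{[\alpha]}\cdot\ras_{\dn\alpha\cup\dn\beta}e'.
\end{equation}
The \emph{measure} $|\sigma|$ of a labeled reduction $\sigma$ is the multiset
of the labels of those steps that are not preceded by a step with a strictly
greater label.

\begin{theorem}[\citealp{vO94,vO08}]\label{thm:vo}
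Let $I$ be well-ordered.
\begin{enumerate}
\item[(i)] The relation $\to_I$ is confluent if every local peak
$e_l\leftarrow_\alpha e\to_\beta e_r$ satisfies
\[
e_l\sim_{\dn\alpha}\cdot\to^=_\beta\cdot\sim_{\dn\alpha\cup\dn\beta}\cdot
\leftarrow^=_\alpha\cdot\sim_{\dn\beta}e_r .
\]
\item[(ii)] If every local peak is decreasing, then any two reductions
$\sigma,\tau$ from the same element extend to reductions $\sigma\tau'$ and
$\tau\sigma'$ with the same end, whose measures are at most
$|\sigma|\uplus|\tau|$ in the multiset order.
\end{enumerate}
\end{theorem}

\section{Preliminaries on Constraint Handling Rules}

We use the same language and semantics as \citet{Hae12}, namely the
equivalence-based semantics of \citet{RBF09}.

\subsection{Syntax}

Built-in \emph{constraints} include equality and are interpreted in a theory
$\CT$. Entailment and equivalence of formulas always refer to $\CT$.
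\emph{Atoms} are formed with a finite set of other predicate symbols. A
\emph{program} is a finite set of rules
\[
r\at\KK\backslash\HH\simp\GG\mid\BB;\CC .
\]
The kept head $\KK$, the removed head $\HH$ and the body $\BB$ are multisets of
atoms, and $\KK,\HH$ are not both empty. The guard $\GG$ and the built-in body
$\CC$ are conjunctions of constraints. The variables of $\KK,\HH$ are the
\emph{head variables}. The other variables of the rule are denoted by
$\bar l$. An equation between two lists of atoms requires the same predicates
in the same order, and stands for the equations between their arguments.

The rule is \emph{determinate} if
$(\KK,\HH)=(\KK',\HH')\wedge\GG\wedge\CC\wedge\GG'\wedge\CC'$ entails
$\BB=\BB'$, where primes denote a fresh variant. The \emph{duplicate rule} of a
predicate $p$ is $p(\bar x)\backslash p(\bar x)\simp\top$. We write $\Dup$ for
the set of all duplicate rules.

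\subsection{Operational semantics}

A \emph{state} $\exists\bar y\sta{\EE;\DD}$ consists of a multiset $\EE$ of
atoms, a conjunction $\DD$ of constraints, and \emph{local} variables $\bar y$.
All other variables are \emph{global}. We allow existential quantifiers in
$\DD$ as a notation for further local variables. States are identified up to
the equivalence $\equiv$ generated by three operations:
\begin{itemize}
\item replacing $\DD$ by a conjunction that is equivalent to it once the local
variables not in $\EE$ are existentially quantified;
\item replacing an atom by one that $\DD$ makes equal to it;
\item replacing an \emph{inconsistent} state, one whose constraints are
unsatisfiable, by another.
\end{itemize}

Let $\AA$ be a list of atoms whose arguments are distinct fresh variables
$\bar z$. We abbreviate $\exists\bar z\sta{\AA;\varphi}$ to
$[\AA\mid\varphi]$. The first two operations give every state such a form:
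\[
\exists\bar y\sta{\EE;\DD}\equiv[\AA\mid\exists\bar y(\AA=\EE\wedge\DD)].
\]

\begin{lemma}\label{lem:flat}
If a consistent state is equivalent both to $[\AA\mid\varphi]$ and to
$\exists\bar y\sta{\EE;\DD}$, then $\EE$ can be listed so that $\varphi$ is
equivalent to $\exists\bar y(\AA=\EE\wedge\DD)$.
\end{lemma}

\begin{proof}
Follow the atom occurrences along a chain of operations. The first two
operations preserve $\exists\bar y(\AA=\EE\wedge\DD)$ up to equivalence. In
particular they preserve consistency, so the third does not occur.
\end{proof}

The \emph{conjunction} $S\oplus T$ unites the atoms and the constraints of two
states, after renaming their local variables apart. We write $nS$ for the
conjunction of $n$ copies of $S$, and $\exists\bar y S$ for the state obtained
by making $\bar y$ local. By Lemma~\ref{lem:flat}, these operations respect
$\equiv$. A state $R$ \emph{entails} $\DD$ if
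$R\equiv R\oplus\sta{\emptyset;\DD}$. To a rule $r$ we associate the states
\[
K_r=\exists\bar l\sta{\KK;\GG},\qquad H_r=\sta{\HH;\top},\qquad
B_r=\exists\bar l\sta{\BB;\GG\wedge\CC}.
\]
The \emph{transitions} of a program are
\begin{equation}\label{eq:step}
\exists\bar y(K_r\oplus H_r\oplus R)\;\to\;
\exists\bar y(K_r\oplus B_r\oplus R),
\end{equation}
where $r$ is a variant of one of its rules, and $R$ and $\bar y$ are arbitrary.
By adding equations to $R$, we may always assume that the head variables are
fresh and belong to $\bar y$. Transitions are \emph{monotonic}: $S\to T$
implies $\exists\bar y(S\oplus R)\to\exists\bar y(T\oplus R)$. The inconsistent
state rewrites only to itself, and termination refers to consistent states.

\section{Keyed diagrams for Constraint Handling Rules}\label{sec:main}

We first relax $(\star)$ for abstract relations. We then introduce keys, and
show that the relaxed condition needs to be checked on critical peaks only.

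\subsection{Inductive labels}

Fix a family $(\to_\alpha)_{\alpha\in I}$, a wellfounded preorder on $I$, and a
set $J\subseteq I$ of \emph{two-way} labels. Put
${\two_\Gamma}={\to_\Gamma}\cup{\leftarrow_{\Gamma\cap J}}$. The choice
$J=\emptyset$ leads to diagrams closed by reductions and suffices for all our
examples. The choice $J=I$ allows conversions with smaller labels.

\begin{definition}[Inductive label]\label{def:ind}
A label $\alpha$ is \emph{inductive} if the following holds for every set
$\Gamma\supseteq\dn\alpha$ that contains no label $\gamma\succcurlyeq\alpha$.
In every infinite sequence $e_0,e_1,\dots$ of
$({\two_\Gamma}\cup{\to_{[\alpha]}})$-steps, $e_n\sim_\Gamma e_{n+1}$ holds for
all but finitely many $n$.
\end{definition}

Thus $\alpha$ may be used forever, provided that its steps eventually stay
within one conversion class of the other labels. Fix a set $I^i$ of inductive
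labels. Let $\alpha^\circ=[\alpha]$ if $\alpha\in I^i$, and
$\alpha^\circ=\emptyset$ otherwise.

\begin{definition}[Semi-decreasing peak]
Put
\[
\mathcal H(\alpha,\beta)=
({\two_{\dn\alpha}}\cup{\to_{\alpha^\circ}})^*\cdot\to^=_{[\beta]}\cdot
({\two_{\dn\alpha\cup\dn\beta}}\cup{\to_{\alpha^\circ}})^* .
\]
A peak $e_l\leftarrow_\alpha e\to_\beta e_r$ is \emph{semi-decreasing} if
$e_l\mathrel{\mathcal H(\alpha,\beta)}e'$ and
$e_r\mathrel{\mathcal H(\beta,\alpha)}e'$ for some $e'$.
\end{definition}

Compared with $(\star)$, a branch that starts with an inductive label may
repeat that label freely.

\begin{lemma}\label{lem:abstract}
If all local peaks are semi-decreasing, then $\to_I$ is confluent.
\end{lemma}

The proof pairs each label with a rank obtained from relative termination, as
in \citet{HM11} and \citet{ZFM15}. Here the rank depends on the label. It also
ignores steps that follow from smaller ones, in the spirit of the redundancy
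criteria of \citet{BG94}.

\begin{proof}
Extend the strict order on the classes $[\alpha]$ to a well-order $<$, and
compare labels through their classes. Call a step $e\to_\alpha e'$
\emph{essential} if $e\not\sim_{<\alpha}e'$. By induction on $\alpha$, the ends
of an inessential $\alpha$-step are connected by essential steps with labels
below $\alpha$. So the essential steps generate $\sim_I$, and it suffices to
prove that they form a confluent relation.

An \emph{$\alpha$-path} is a sequence of
$({\two_{<\alpha}}\cup{\to_{[\alpha]}})$-steps. For inductive $\alpha$, relate
$e$ to $e'$ if some $\alpha$-path from $e$ to $e'$ contains an essential
$[\alpha]$-step. This relation terminates, by Definition~\ref{def:ind} with
$\Gamma=\{\gamma\mid\gamma<\alpha\}$. Let $h_\alpha$ be its ordinal rank
function. For all other labels put $h_\alpha=0$. The function $h_\alpha$
depends only on $[\alpha]$ and never increases along an $\alpha$-path. For
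inductive $\alpha$, it decreases at each essential $[\alpha]$-step.

Give a step $e\to_\gamma e'$ the \emph{weight} $([\gamma],h_\gamma(e))$, and
order weights lexicographically. Consider a peak
$e_l\leftarrow_\alpha e\to_\beta e_r$ of essential steps with weights $a$ and
$b$. We examine the three segments of
$e_l\mathrel{\mathcal H(\alpha,\beta)}e'$.
\begin{enumerate}
\item The first segment is an $\alpha$-path. If it contains an
$\alpha^\circ$-step with source $u$, then $\alpha$ is inductive and
$h_\alpha(u)\le h_\alpha(e_l)<h_\alpha(e)$. Hence all its steps weigh less than
$a$.
\item If $\beta<\alpha$, the middle step weighs less than $a$. Otherwise its
source is reached from $e$ by a $\beta$-path, so it weighs at most $b$.
\item In the last segment, steps with labels in $\dn\alpha\cup\dn\beta$ weigh
less than $a$ or less than $b$. If $\alpha<\beta$, the $\alpha^\circ$-steps
weigh less than $b$. Otherwise the whole sequence from $e_l$ to $e'$ is an
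$\alpha$-path, and they weigh less than $a$ as in the first case.
\end{enumerate}
The other branch is symmetric. Now replace each inessential step by a
conversion of essential steps with smaller labels. This only lowers weights, so
the resulting diagram has the form required by Theorem~\ref{thm:vo}(i), with
weights as labels.
\end{proof}

\subsection{Keys}

\begin{definition}[Key-labeling]
A \emph{key} for a rule $r$ is a possibly empty tuple $\bar k$ of its head
variables. The \emph{labels} of $r$ are the expressions $r(\bar t)$, where
$\bar t$ is a tuple of terms of the same length as $\bar k$. The transition
\eqref{eq:step} has the label $r(\bar t)$ if $R$ entails $\bar k=\bar t$ and no
variable of $\bar t$ belongs to $\bar y$. A preorder on labels is \emph{stable}
if both $\succcurlyeq$ and $\succ$ are closed under substitutions.
\end{definition}

Empty keys give the rule labeling of \citet{vO08}. In general a transition may
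have several labels. It may also have none, when its key is bound to a local
variable. A preorder on rules \emph{induces} a stable wellfounded preorder on
labels: $r(\bar t)\succcurlyeq r'(\bar t')$ if $r\succ r'$, or if $r$ and $r'$
are equivalent and $\bar t$ and $\bar t'$ are identical.

The definition gives monotonicity in the following form. Let $\theta$ be the
substitution $\bar x\mapsto\bar t$, let $R$ entail $\bar x=\bar t$, and let no
variable of $\bar y$ occur in $\gamma\theta$. Then
\begin{equation}\label{eq:mono}
S\to_\gamma T\quad\text{implies}\quad
\exists\bar y(S\oplus R)\to_{\gamma\theta}\exists\bar y(T\oplus R).
\end{equation}

To compare transitions, we describe them on one presentation of their source.
Let $[\AA\mid\varphi]$ be consistent, and let $r$ be a fresh variant of a rule,
with head variables $\bar x$. A \emph{match} for the label $r(\bar t)$ is a
partition of $\AA$ into lists $\AA',\AA''$, together with an existentially
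quantified conjunction $\psi$, such that
\[
\exists\bar x\,\psi\text{ is equivalent to }\varphi,\qquad
\psi\text{ entails }\AA'=(\KK,\HH)\wedge\exists\bar l\,\GG\wedge\bar k=\bar t .
\]
Here $\bar x$ and $\bar z$ do not occur in $\bar t$. The \emph{result} of the
match is $\exists\bar z\bar x(K_r\oplus B_r\oplus\sta{\AA'';\psi})$.

\begin{lemma}\label{lem:match}
\begin{enumerate}
\item[(i)] The $r(\bar t)$-successors of a consistent state
$[\AA\mid\varphi]$ are the results of its matches for $r(\bar t)$.
\item[(ii)] Let $S\ras T$ be a labeled derivation, and let
$S\equiv\exists\bar v S'$, where $\bar v$ avoids the variables used to write
the derivation. Then there is a derivation $S'\ras T'$ with the same labels
such that $T\equiv\exists\bar v T'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A match presents the state as
$\exists\bar z\bar x(K_r\oplus H_r\oplus\sta{\AA'';\psi})$, so its result is a
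successor. Conversely, let a transition present the state as
$\exists\bar x\bar y(K_r\oplus H_r\oplus\sta{\EE;\DD})$, where $\DD$ entails
$\bar k=\bar t$. List the atoms as in Lemma~\ref{lem:flat} and take
$\psi=\exists\bar y(\AA=(\KK,\HH,\EE)\wedge\exists\bar l\,\GG\wedge\DD)$. This
is a match. Eliminating $\bar z$ from its result gives the target of the
transition.

(ii) It suffices to treat one step from a consistent state. Write
$S'\equiv[\AA\mid\chi]$, so that $S\equiv[\AA\mid\exists\bar v\chi]$. By the
proof of (i), the step has a match $\psi$ in which $\bar v$ does not occur.
Since $\exists\bar x\psi$ and $\exists\bar v\chi$ are equivalent,
$\exists\bar x(\psi\wedge\chi)$ is equivalent to $\chi$, and
$\exists\bar v(\psi\wedge\chi)$ is equivalent to $\psi$. So $\psi\wedge\chi$ is
a match in $S'$, and its result is the required $T'$.
\end{proof}

Taking all keys empty, the lemma also applies to unlabeled derivations.

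\subsection{Critical peaks}

The next definition is the usual one, with keys added.

\begin{definition}[Critical peak]
Let $r_1,r_2$ be rules renamed apart, with keys $\bar k_1,\bar k_2$. Split each
head $(\KK_i,\HH_i)$ into lists $\HH_i^\Delta$ and $\HH_i^\cap$, where
$\HH_1^\cap$ and $\HH_2^\cap$ have the same predicates and may be empty. Let
$\DD$ be $\HH_1^\cap=\HH_2^\cap\wedge\GG_1\wedge\GG_2$. The corresponding
\emph{overlap} is the peak
$U_1\leftarrow_{r_1(\bar k_1)}U\to_{r_2(\bar k_2)}U_2$, where
\begin{gather*}
U=\sta{\HH_1^\Delta,\HH_1^\cap,\HH_2^\Delta;\DD},\\
U_1=\sta{\KK_1,\BB_1,\HH_2^\Delta;\DD\wedge\CC_1},\qquad
U_2=\sta{\KK_2,\BB_2,\HH_1^\Delta;\DD\wedge\CC_2},
\end{gather*}
and only the head variables are global. It is a \emph{critical peak} if $U$ is
consistent and $\HH_i^\cap\not\subseteq\KK_i$ for some $i$.
\end{definition}

\begin{lemma}\label{lem:peak}
Let $T_1\leftarrow_{r_1(\bar t_1)}S\to_{r_2(\bar t_2)}T_2$ with $S$ consistent.
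There are an overlap $U_1\leftarrow U\to U_2$ of $r_1$ and $r_2$, a state $R$
entailing $\bar k_1=\bar t_1\wedge\bar k_2=\bar t_2$, and variables $\bar y$
not in $\bar t_1,\bar t_2$, such that $S\equiv\exists\bar y(U\oplus R)$ and
$T_i\equiv\exists\bar y(U_i\oplus R)$ for $i=1,2$.
\end{lemma}

\begin{proof}
Write $S\equiv[\AA\mid\varphi]$. Take matches $\psi_1,\psi_2$ for the two
steps, such that the head variables $\bar x_i$ of each do not occur in the
other. Put $\psi=\psi_1\wedge\psi_2$. As $\psi_1$ entails $\varphi$, which is
equivalent to $\exists\bar x_2\psi_2$, the formula $\exists\bar x_2\psi$ is
equivalent to $\psi_1$. Likewise $\exists\bar x_1\psi$ is equivalent to
$\psi_2$. So $S$, $T_1$ and $T_2$ can all be written with $\psi$ and the local
variables $\bar y=\bar z\bar x_1\bar x_2$.

Let $\HH_i^\cap$ list the head atoms of $r_i$ that correspond to atoms of $\AA$
used by both matches. Let $\AA_0$ consist of the atoms used by neither, and put
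$R=\sta{\AA_0;\psi}$. The formula $\psi$ entails $\HH_1^\cap=\HH_2^\cap$, both
quantified guards, and the equations between matched atoms and head atoms.
Replacing the former atoms by the latter gives the three equivalences.
\end{proof}

\subsection{Key-decreasingness}

\begin{definition}[Key-decreasingness]
A program is \emph{key-decreasing} if one can choose keys, a stable wellfounded
preorder on labels, a set of \emph{two-way rules} and a set of \emph{inductive
rules}, whose labels form $J$ and $I^i$ respectively, so that:
\begin{itemize}
\item every label of an inductive rule is inductive, and
\item every critical peak is semi-decreasing, by a diagram whose labels contain
only variables of the two keys $\bar k_1,\bar k_2$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Every key-decreasing program is confluent.
\end{theorem}

\begin{proof}
We first show that the relation $\to_I$ formed by the labeled transitions is
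confluent. By Lemma~\ref{lem:abstract}, it suffices to prove that each peak
$T_1\leftarrow_{r_1(\bar t_1)}S\to_{r_2(\bar t_2)}T_2$ is semi-decreasing. This
is trivial if $S$ is inconsistent. Otherwise take the overlap, the state $R$
and the variables $\bar y$ given by Lemma~\ref{lem:peak}. The state $U$ is
consistent, and there are two cases.
\begin{enumerate}
\item The overlap is critical. It is then semi-decreasing by hypothesis.
\item We have $\HH_i^\cap\subseteq\KK_i$ for both $i$. Then a step
$r_2(\bar k_2)$ from $U_1$ and a step $r_1(\bar k_1)$ from $U_2$ both lead to
$\sta{\KK_1-\HH_1^\cap,\KK_2,\BB_1,\BB_2;\DD\wedge\CC_1\wedge\CC_2}$. So the
overlap is again semi-decreasing.
\end{enumerate}
In both cases the labels of the diagram contain only variables of
$\bar k_1,\bar k_2$. Let $\theta$ map $\bar k_i$ to $\bar t_i$. By
\eqref{eq:mono}, the context $\exists\bar y(\,\cdot\oplus R)$ turns this
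diagram into one for the given peak, in which each label $\gamma$ has become
$\gamma\theta$. The preorder is stable, and $J$ and $I^i$ are closed under
substitutions, so the new diagram is semi-decreasing.

It remains to deal with transitions that have no label. Write $S\Rightarrow T$
if $S\equiv\exists\bar uS'$, $T\equiv\exists\bar uT'$ and $S'\ras_IT'$ for some
$\bar u,S',T'$. Any transition \eqref{eq:step} receives the label $r(\bar k)$
when $\exists\bar y$ is removed. Hence
${\to}\subseteq{\Rightarrow}\subseteq{\ras}$, and it suffices to close each
peak of $\Rightarrow$ with one $\Rightarrow$-step on each side.

So let $S\equiv\exists\bar uS_1\equiv\exists\bar vS_2$ be consistent, with
$S_1\ras_IT_1$ and $S_2\ras_IT_2$. After renaming, $\bar u$ and $\bar v$ are
disjoint, and each is fresh for the other derivation. By Lemma~\ref{lem:flat}
we can write $S_i\equiv[\AA\mid\varphi_i]$, with $\exists\bar u\varphi_1$
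equivalent to $\exists\bar v\varphi_2$. The state
$S_3=[\AA\mid\varphi_1\wedge\varphi_2]$ then satisfies
$\exists\bar vS_3\equiv S_1$ and $\exists\bar uS_3\equiv S_2$.
Lemma~\ref{lem:match}(ii) gives derivations $S_3\ras_IT_i'$ with
$T_1\equiv\exists\bar vT_1'$ and $T_2\equiv\exists\bar uT_2'$. By the first
part, $T_1'$ and $T_2'$ have a common $\ras_I$-reduct $W$. Therefore
$\exists\bar uT_1\Rightarrow\exists\bar u\bar vW$ and
$\exists\bar vT_2\Rightarrow\exists\bar u\bar vW$.
\end{proof}

Recall that a program is \emph{rule-decreasing} \citep{Hae12} if it has a
terminating part $\Prog^i$ and a preorder on rules with three properties. The
rules of $\Prog^i$ are strictly below all others. The critical peaks of
$\Prog^i$ are joinable in $\Prog^i$. All other critical peaks satisfy $(\star)$
for the rule labeling. Haemmerl\'e's theorem states that such programs are
confluent.

\begin{corollary}[Rule-decreasingness]\label{cor:old}
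Every rule-decreasing program is key-decreasing.
\end{corollary}

\begin{proof}
Take empty keys and no two-way rules. Make the rules of $\Prog^i$ inductive,
and merge them into one least class. For this class, Definition~\ref{def:ind}
concerns only $\Gamma=\emptyset$ and follows from termination. A joinable peak
of $\Prog^i$ is closed by $\alpha^\circ$-steps. In the other diagrams, each
step of $\Prog^i$ is either an $\alpha^\circ$-step of a branch that starts in
$\Prog^i$, or is strictly below the rule that starts its branch. Comparisons
involving the remaining rules are unchanged.
\end{proof}

\subsection{On inductive rules}

Theorem~\ref{thm:main} is useful because rules can be inductive without
terminating. The next result gives a condition that involves no termination
argument at all.

\begin{proposition}[Idempotent rules]\label{prop:idem}
Fix a stable wellfounded preorder. Suppose that the key of $r$ consists of all
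its head variables $\bar x$, that each label of $r$ is alone in its class, and
that
\begin{equation}\label{eq:idem}
K_r\oplus2H_r\sim_{\dn r(\bar x)}K_r\oplus H_r,\qquad
K_r\oplus2B_r\sim_{\dn r(\bar x)}K_r\oplus B_r .
\end{equation}
Then every label of $r$ is inductive, whatever the two-way rules are. Condition
\eqref{eq:idem} holds if $r$ is determinate and the program contains the
duplicate rules of the predicates of $\HH$ and $\BB$, with empty keys and
strictly below $r(\bar x)$.
\end{proposition}

\begin{proof}
Let $\alpha=r(\bar t)$, and let $K,H,B$ be the instances of $K_r,H_r,B_r$ under
$\bar x\mapsto\bar t$. Since the key contains all head variables, each
$\alpha$-step has the form $K\oplus H\oplus R\to K\oplus B\oplus R$. Let
$\Gamma\supseteq\dn\alpha$ and write $\sim$ for $\sim_\Gamma$. By
\eqref{eq:mono} and stability, $\sim$ is compatible with $\oplus$ and contains
the instances of \eqref{eq:idem}. Thus each step $S\to_\alpha T$ satisfies
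\[
S\oplus H\sim S,\qquad T\oplus B\sim T,\qquad S\oplus B\equiv T\oplus H .
\]
Take a sequence as in Definition~\ref{def:ind}, and a step $S\to_\alpha T$ in
it that has both an earlier and a later $\alpha$-step. The state $S$ is
convertible to the target of the previous $\alpha$-step, so $S\oplus B\sim S$.
The state $T$ is convertible to the source of the next one, so
$T\oplus H\sim T$. Hence
\[
S\sim S\oplus B\equiv T\oplus H\sim T .
\]
So at most two steps of the sequence change the conversion class.

For the last claim, duplicate rules rewrite $2H_r$ to $H_r$. If $r$ is
determinate, the constraints of $2B_r$ make the two copies of $\BB$ equal.
After one copy is removed, its constraints are redundant and the state is
$B_r$.
\end{proof}

\begin{example}\label{ex:solved}
In $\Prog^+$, give $\mathit{succ}$ the key $x$ and $\mathit{dup}$ the empty
key, and use the preorder induced by $\mathit{succ}\succ\mathit{dup}$. The rule
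$\mathit{dup}$ is inductive because it is least and terminates, and
$\mathit{succ}$ is inductive by Proposition~\ref{prop:idem}. The peak of
Example~\ref{ex:counter} is closed by
\[
\sta{p(x),p(s(x))}\to_{\mathit{succ}(x)}\sta{p(s(x)),p(s(x))}
\to_{\mathit{dup}}\sta{p(s(x))}\leftarrow_{\mathit{succ}(x)}\sta{p(x)}.
\]
The peaks of each rule with itself have equal sides. So $\Prog^+$ is
key-decreasing.
\end{example}

\begin{example}
In Example~\ref{ex:walk}, put the first three rules in one least class with
empty keys, and give $\mathit{move}$ the key $(x,y)$. All rules are inductive,
for the same reasons as above. Both sides of a peak of $\mathit{fun}$ with
itself reduce to a single $\mathit{next}$-atom, with all second arguments
equated. A peak between $\mathit{move}$ and $\mathit{fun}$ is closed by
applying the other rule on each side. If two $\mathit{move}$-steps share only
their $\mathit{at}$-atom, one $\mathit{fun}$-step on each side closes the peak.
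The peak between $\mathit{move}$ and $\mathit{dup}_1$ is closed by
$\mathit{move}(x,y)$, $\mathit{dup}_1$, $\mathit{dup}_2$ on the first side and
by $\mathit{move}(x,y)$ on the second. The remaining critical peaks have equal
sides. So the program is confluent.
\end{example}

For the following class of programs, one needs neither a termination proof nor
any check of the peaks caused by duplicate removal.

\begin{corollary}[Duplicate removal]\label{cor:dup}
Suppose that each rule of $\Q$ is determinate, removes at most one atom, and
has no two head atoms that can be equal under its guard. Give it all its head
variables as key. Give the rules of $\Dup$ empty keys, and use the preorder
induced by any partial order on $\Q$, with $\Dup$ as one class below. Declare
all rules inductive and two-way. If the critical peaks of $\Q$ are
semi-decreasing in $\Q\cup\Dup$, with labels over their head variables, then
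$\Q\cup\Dup$ is confluent.
\end{corollary}

\begin{proof}
All labels are inductive, by termination of $\Dup$ and by
Proposition~\ref{prop:idem}. The critical peaks of $\Dup$ have equal sides. A
critical peak between $r\in\Q$ and a duplicate rule shares exactly one head
atom $a$ of $r$. Up to equations that name the variables of the duplicate rule,
its sides are $K_r\oplus B_r\oplus\sta a$ and $K_r\oplus H_r$. The second side
rewrites to $K_r\oplus B_r$ by $r(\bar x)$. If $a$ is kept by $r$, the first
side reaches this state by one duplicate step. Otherwise $\sta a=H_r$, and the
first side rewrites by $r(\bar x)$ to $K_r\oplus2B_r$, and then by $\Dup$ to
$K_r\oplus B_r$. Theorem~\ref{thm:main} applies.
\end{proof}

None of the three conditions on rules can be dropped. Each of the rules
$a\simp q(y)$, \ $a,b\simp c$ \ and \ $a\backslash a\simp b$ violates just one
of them, and its critical peaks with itself have equal sides. After adding
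$\Dup$, the respective states $\sta{a,a}$, $\sta{a,a,b}$ and $\sta{a,a}$ have
two normal forms, provided that $\CT$ allows two distinct values.

Partial keys give applications that do not involve duplicates.

\begin{example}[Aggregation]
Over the integers, consider
\[
\mathit{add}\at m(t,a),m(t,b)\simp m(t,a+b)\qquad
\mathit{grow}\at m(t,a)\simp m(t+1,2a).
\]
Let $\mathit{grow}\succ\mathit{add}$, give $\mathit{grow}$ the key $t$ and
$\mathit{add}$ the empty key, and take no two-way rules. Given a derivation
from a consistent state, fix integer values of the variables that satisfy its
constraints. For any term $\tau$, the number of atoms whose first argument is
at most $\tau$ never increases, and it decreases at each
$\mathit{grow}(\tau)$-step. So $\mathit{grow}$ is inductive, as is the
terminating rule $\mathit{add}$. The peaks of $\mathit{add}$ with itself are
joinable by $\mathit{add}$, and that of $\mathit{grow}$ with itself has equal
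sides. The mixed peaks are closed by $\mathit{grow}(t)$, $\mathit{add}$ after
the $\mathit{grow}$-step, and by $\mathit{grow}(t)$ after the
$\mathit{add}$-step. Hence the program is confluent.
\end{example}

\subsection{On the strength of the criterion}

Corollary~\ref{cor:old} and Example~\ref{ex:solved} show that
Theorem~\ref{thm:main} strictly extends Haemmerl\'e's theorem. We now show that
two standard ways of strengthening that theorem do not close the gap. In this
subsection, terms are built from one free unary symbol $s$, and equality is the
only constraint. We write $p_i$ for $p(s^i(x))$, with $x$ global.

A \emph{reduction-preserving completion} of a program $\Prog$ is a finite
program $\R$ that has the same conversion relation as $\Prog$ and satisfies
${\to_\R}\subseteq{\ras_\Prog}$. Confluence of $\R$ then implies that of
$\Prog$. This is the principle used by \citet{AT12} and \citet{NFM15}.

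\begin{proposition}
No reduction-preserving completion of $\Prog^+$ is rule-decreasing.
\end{proposition}

\begin{proof}
Suppose that $\R$ is one. Solve its guards by unification, so that each
applicable rule is enabled by matching patterns $p(s^a(y))$. Let $N$ bound the
exponents $a$. We work with the states $\sta{p_i}$ and $\sta{p_i,p_j}$ for
$i,j\ge N$, which form a set closed under $\R$. The \emph{gap} of
$\sta{p_i,p_j}$ is $|i-j|$. A \emph{merge} is a step from two atoms to one.

If a rule applies at a gap greater than $N$, its patterns share no variable. It
therefore applies in the same way to $\sta{p(s^N(y)),p(s^N(z))}$. The result is
a $\Prog^+$-reduct, so it is $\sta{p(s^{N+a}(y)),p(s^{N+b}(z))}$ for some
$a,b\ge0$. Matching determines the head variables. Hence this application sends
$\sta{p_i,p_j}$ to $\sta{p_{i+a},p_{j+b}}$ for all $i,j\ge N$. Call the rule a
\emph{shift} if $a\ne b$. A derivation that starts at a gap greater than $N$
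must use a shift before any merge. Shifts and merges exist, because $\R$ is
confluent and $\sta{p_N,p_{2N+1}}$ is convertible to $\sta{p_N}$. A shift does
not terminate, so it lies outside the terminating part $\R^i$.

Following \citet{Hae12}, label the steps of $\R^i$ by their sources, ordered by
$\R^i$-reduction. Label the other steps by the classes of their rules, placed
above all states. By Lemma~\ref{lem:peak} and rule-decreasingness, all local
peaks satisfy $(\star)$. They still do after the order is extended to a
well-order. Let $\mu$ be the least label of a shift, and let $\tau$ be a merge
with the least possible label $m$. From the source of $\tau$, apply a shift
with label $\mu$ until the gap exceeds $N$, always giving the greater increment
to the greater index. Call this reduction $\sigma$.

Theorem~\ref{thm:vo}(ii) gives a continuation $\tau'$ of $\sigma$ that ends in
one atom and satisfies $|\sigma\tau'|=|\sigma|\uplus M$ with $M\le\{m\}$. It
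contains a merge, with label $m'\ge m$, preceded by a shift. Let $\kappa$ be
the greatest label in $\tau'$ before this merge. Then $\kappa\ge\mu$, so
$\kappa\in M$. If $\kappa>m'$, then $M$ contains a label greater than $m$.
Otherwise $M$ contains both $\kappa$ and $m'$. In either case $M>\{m\}$, a
contradiction.
\end{proof}

We next transpose the L-labelings of \citet[Definitions~4 and~5]{ZFM15} to CHR.
Labels carry a preorder $\ge$ and a wellfounded order ${>}\subseteq{\ge}$ with
${\ge}\cdot{>}\cdot{\ge}\subseteq{>}$. In $(\star)$, the middle step may have
any label $\le\beta$, respectively $\le\alpha$. The label of a step may depend
on its rule, on the matched atoms and on the rest of the state, subject to two
conditions.
\begin{enumerate}
\item[(L1)] The relations $\ge$ and $>$ between two steps are preserved when
the same substitution is applied, and the same atoms are added, to both.
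\item[(L2)] If two steps from one state use disjoint atoms, the label of each
is $\ge$ its label when it is performed after the other.
\end{enumerate}

\begin{proposition}
The program obtained from $\Prog^+$ by adding the propagation rule
$\mathit{gen}\at g(x)\backslash\emptyset\simp p(x)$ is key-decreasing. No
L-labeling makes its critical peaks decreasing.
\end{proposition}

\begin{proof}
The new rule creates no critical peak. Give it the empty key and place it above
the others. The argument of Example~\ref{ex:solved} then proves the first
claim.

Suppose that the peak of Example~\ref{ex:counter} is decreasing for an
L-labeling. Let $\lambda(i;\EE)$ be the label of $\mathit{succ}$ applied to
$p_i$, and $\delta(i;\EE)$ that of $\mathit{dup}$ applied to $p_i,p_i$, when
the other atoms are $\EE$. If $\EE$ contains $g(x)$, then steps on these other
atoms can add any $p_n$ to them. So (L2) gives
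\begin{equation}\label{eq:gen}
\lambda(i;\EE)\ge\lambda(i;p_n,\EE)\qquad\text{whenever }g(x)\in\EE .
\end{equation}
The steps of the peak have labels $\lambda(0;p_0)$ and $\delta(0;\emptyset)$.
The branch from $\sta{p_0,p_1}$ ends in one atom. It therefore contains a step
labeled $\lambda(0;p_j)$ and a later step labeled $\delta(k;\emptyset)$, for
some $j,k\ge1$.

If $\lambda(0;p_0)>\lambda(0;p_j)$, then (L1) and \eqref{eq:gen} give
\[
\lambda(0;p_0,\EE)>\lambda(0;p_j,\EE)\ge\lambda(0;p_0,p_j,\EE)
\]
for every $\EE$ containing $g(x)$. Iterating yields an infinite descent. So the
step labeled $\lambda(0;p_j)$ is not in the first segment of $(\star)$, and
$\delta(0;\emptyset)\ge\lambda(0;p_j)$. The later step is then in the last
segment, so $\delta(k;\emptyset)$ is strictly below $\delta(0;\emptyset)$ or
$\lambda(0;p_0)$. In the first case, (L1) makes the labels
$\delta(nk;\emptyset)$ descend forever. In the second case, for all $i$ and all
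$\EE$ containing $g(x)$,
\[
\delta(i;\EE)\ge\lambda(i;p_{i+j},\EE)\ge\lambda(i;p_i,p_{i+j},\EE)
>\delta(i+k;p_{i+j},\EE).
\]
This again yields an infinite descent.
\end{proof}

\section{Modularity of duplicate removal}\label{sec:mod}

Corollary~\ref{cor:dup} asks for particular diagrams for the peaks of $\Q$. If
$\Q$ is \emph{single-headed}, meaning that each rule has exactly one head atom,
then confluence of $\Q$ is enough.

\begin{theorem}[Modularity of duplicate removal]\label{thm:mod}
If $\Q$ is a confluent, single-headed program whose rules are determinate, then
$\Q\cup\Dup$ is confluent.
\end{theorem}

Guards, built-in bodies and propagation rules are allowed. The modularity
theorem of \citet{Hae12} requires each mixed critical peak to be closed using
only the second program on one side and at most one step of the first program
on the other. It does not apply even to $\Prog^+$. The next example shows that
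the bound on the number of heads is exact.

\begin{example}
Let $\Q$ consist of the rules
\[
\begin{array}{llll}
a\simp a'\quad&a'\simp a\quad&a\backslash a'\simp b\quad&a\backslash b\simp a'\\
b\simp b'&b'\simp b&b\backslash b'\simp a&b\backslash a\simp b' .
\end{array}
\]
Every step can be undone in one step. So $\Q$ is confluent, and it is
rule-decreasing with all rules equivalent. Its rules also meet the three
conditions of Corollary~\ref{cor:dup}. However,
\[
\sta a\leftarrow_\Dup\sta{a,a}\to\sta{a,a'}\to\sta{a,b}\to\sta{b',b}
\to\sta{b,b}\to_\Dup\sta b,
\]
and $\sta a$ and $\sta b$ have no common reduct. The peaks with $\Dup$ close as
in the proof of that corollary. Thus the example also shows that repetition is
unsound for labels that are not inductive.
\end{example}

We now prepare the proof of Theorem~\ref{thm:mod}, for a program $\Q$ that
satisfies its hypotheses. Unmarked arrows refer to $\Q$.

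The \emph{store} of $S\equiv[\AA\mid\varphi]$ is the atom-free state
$\st S=\sta{\emptyset;\exists\bar z\varphi}$. We have $S\oplus\st S\equiv S$,
and transitions can only strengthen the store. Call $S$ \emph{rigid} if
$\varphi(\bar z)\wedge\varphi(\bar z')$ entails $\bar z=\bar z'$. States
without local variables are rigid, and so are conjunctions of rigid states. A
\emph{$d$-atom} is a rigid state with one atom and store $d$.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(i)] The transitions of $\Q\cup\Dup$ preserve rigidity.
\item[(ii)] A rigid state with consistent store $d$ is the conjunction of $d$
and a unique multiset of $d$-atoms. Its $\Dup$-steps are the deletions of one
of two equal members of this multiset.
\item[(iii)] If $S$ and $T$ are rigid and have the same store, then every
$\Q$-step from $S\oplus T$ leads to $S'\oplus T$ with $S\to S'$, or to
$S\oplus T'$ with $T\to T'$.
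\end{enumerate}
\end{lemma}

\begin{proof}
Inconsistent states are trivial, so we use Lemma~\ref{lem:match}(i).

(i) In the result of a match, $\psi$ entails $\varphi$ and so determines the
old atoms. These determine the body atoms, because the rule is determinate.

(ii) A formula that determines $\bar z$ is equivalent to the conjunction of its
projections on the arguments of the individual atoms. These projections give
the $d$-atoms, and Lemma~\ref{lem:flat} gives uniqueness. A duplicate rule
matches two atoms exactly when $\varphi$ entails their equality, that is, when
their $d$-atoms coincide.

(iii) Let $S\equiv[\AA\mid\varphi]$ and $T\equiv[\AA'\mid\varphi']$, with
disjoint arguments $\bar z$ and $\bar z'$. By symmetry, let the match $\psi$
use an atom of $\AA$. Since the stores agree, $\exists\bar z'\psi$ is a match
in $S$. Let $S'$ be its result. Since $\varphi'$ determines $\bar z'$, the
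formula $\psi$ is equivalent to $(\exists\bar z'\psi)\wedge\varphi'$. So the
result of $\psi$ is $S'\oplus T$.
\end{proof}

A \emph{tuple} $\bar S$ is a non-empty list of rigid states with a common
store. If $S_j\ras T$, then $\bar S[j:=T]$ is obtained by replacing $S_j$ with
$T$ and conjoining $\st T$ to the other components. We write
$\bar S\to\bar S[j:=T]$ when $S_j\to T$. Let $\Sigma\bar S$ be the conjunction
of the components, and let $\bar m\cdot\bar S=\bigoplus_im_iS_i$ for positive
integers $m_i$.

If $\bar S\ras\bar U$ and $\bar U$ has store $d$, then monotonicity gives
$S_i\oplus d\ras U_i$ and $\bar m\cdot\bar S\ras\bar m\cdot\bar U$. By
Lemma~\ref{lem:rigid}(iii), every reduct of $\Sigma\bar S$ is $\Sigma\bar U$
for some $\bar U$ with $\bar S\ras\bar U$. The next lemma says that copies
which have been treated differently can be made equal again.

\begin{lemma}\label{lem:uniform}
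If $\bar m\cdot\bar S\ras T$, then $T\ras\bar m\cdot\bar U$ for some $\bar U$
with $\bar S\ras\bar U$.
\end{lemma}

\begin{proof}
We first claim that if $\bar Y\ras\bar Z$ and $Y_j\to V$, then there is a state
$W$ with $Z_j\ras W$ and $\bar Y[j:=V]\ras\bar Z[j:=W]$. We use induction on
the derivation, starting with $W=V$. Consider a further step
$\bar Z\to\bar Z'=\bar Z[n:=X]$. If $n=j$, confluence of $\Q$ gives a common
reduct $W'$ of $X$ and $W$. If $n\ne j$, put $W'=W\oplus\st X$, and use the
step $Z_n\oplus\st W\to X\oplus\st W$. In both cases $Z'_j\ras W'$ and
$\bar Z[j:=W]\ras\bar Z'[j:=W']$. This proves the claim.

Let $\bar S^{\bar m}$ be the tuple in which each $S_i$ is repeated $m_i$ times.
It suffices to show that $\bar S^{\bar m}\ras\bar Y$ implies
$\bar Y\ras\bar U^{\bar m}$ for some $\bar U$ with $\bar S\ras\bar U$. This is
clear for the empty derivation. Assume it for $\bar Y$, and consider a step
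$\bar Y\to\bar Y[j:=V]$, where position $j$ is a copy of position $i$. The
claim gives $U_i\ras W$ and $\bar Y[j:=V]\ras\bar U^{\bar m}[j:=W]$. The other
copies of position $i$ now hold $U_i\oplus\st W$, which reduces to $W$ without
changing the store. We thus reach $(\bar U[i:=W])^{\bar m}$, and
$\bar S\ras\bar U[i:=W]$.
\end{proof}

The proof of the theorem uses the divisibility preorder that describes the
greatest semilattice quotient of a commutative semigroup \citep{TK54}.

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
By Lemma~\ref{lem:match}(ii) and monotonicity, it suffices to join two
$(\Q\cup\Dup)$-reducts $U,V$ of a state without local variables. All states
below are rigid.

Write $\approx$ for joinability in $\Q$. It is an equivalence compatible with
$\oplus$. Write $S\sqsubseteq T$ if $S\oplus X\approx nT$ for some $X$ and some
$n\ge1$. This is a preorder, since $S\oplus X\approx nT$ and
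$T\oplus Y\approx mW$ give $S\oplus X\oplus nY\approx nmW$. It relates the ends
of a $\Q$-step in both directions. The same holds for a $\Dup$-step from
$S=2A\oplus R$ to $T=A\oplus R$, because $T\oplus A\equiv S$ and
$S\oplus R\equiv2T$. Hence $U\sqsubseteq V\sqsubseteq U$.

We shall use the following fact.
\begin{quote}
$(\dagger)$ If $Y\sqsubseteq\Sigma\bar S$, there are a tuple $\bar S'$ and
states $Y',Z'$, all with the same store $d$, such that $\bar S\ras\bar S'$,
$Y\oplus d\ras Y'$, and $Y'\oplus Z'\equiv n\Sigma\bar S'$ for some $n\ge1$.
\end{quote}
Indeed, some $Y\oplus Z$ and $n\Sigma\bar S$ have a common reduct. By
Lemma~\ref{lem:uniform} we may take it to be $n\Sigma\bar S'$ with
$\bar S\ras\bar S'$. This reduct is the conjunction of a tuple $(Y',Z')$
reached from $(Y\oplus\st Z,Z\oplus\st Y)$, which proves $(\dagger)$. We now
proceed in three steps.

\begin{enumerate}
\item Apply $(\dagger)$ to $U\sqsubseteq V$. We obtain $V\ras V_1$ and
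$U\oplus d\ras U_1$, where $U_1$ and $V_1$ have store $d$, and $U_1$ is a
conjunct of a multiple of $V_1$. Moreover $d\sqsubseteq V_1\sqsubseteq U$.
Applying $(\dagger)$ to $d\sqsubseteq U$ gives a reduct $U'$ of $U$ whose store
entails $d$. So $U\oplus d\ras U'\oplus d\equiv U'$, and therefore
$U\approx U_1$.

If $d$ is inconsistent, then $U_1\equiv V_1$ and we are done. Otherwise every
$d$-atom of $U_1$ occurs in $V_1$, by Lemma~\ref{lem:rigid}(ii). Let $\bar S$
list $d$ and the distinct $d$-atoms of $U_1$. Then
$U_1\equiv\bar m\cdot\bar S$ and $V_1\equiv\Sigma\bar S\oplus Y$ for some
$\bar m$ and $Y$.

\item We have
$Y\sqsubseteq V_1\sqsubseteq U\sqsubseteq U_1\sqsubseteq\Sigma\bar S$. Let
$\bar S'$ and $Y'$, with store $e$, be given by $(\dagger)$. Put
\[
U_2=\bar m\cdot\bar S',\qquad V_2=\Sigma\bar S'\oplus Y' .
\]
Then $U_1\ras U_2$ and $V_1\ras V_2$, so $U\approx U_2$ and $V\ras V_2$. If $e$
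is inconsistent, we are done. Otherwise every $e$-atom of $Y'$ occurs in
$\Sigma\bar S'$, so $U_2$ and $V_2$ have the same set of $e$-atoms. Let
$\bar F$ list $e$ and these atoms. Then $U_2\equiv\bar p\cdot\bar F$ and
$V_2\equiv\bar q\cdot\bar F$ for positive multiplicities $\bar p,\bar q$.

\item Apply Lemma~\ref{lem:uniform} to a common reduct of $U$ and $U_2$. It
gives $\bar F\ras\bar G$ with $U\ras\bar p\cdot\bar G$. We also have
$V\ras\bar q\cdot\bar F\ras\bar q\cdot\bar G$. Both $\bar p\cdot\bar G$ and
$\bar q\cdot\bar G$ reduce by $\Dup$ to $\Sigma\bar G$.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}

Key-decreasingness extends rule-decreasingness by distinguishing the instances
of a rule, and by replacing termination of the inductive part with a property
of individual labels. Diagrams are still needed only for the finitely many
critical peaks. For determinate rules, duplicate removal provides the required
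property. This gives a technique for the programs left open by \citet{Hae12}.
For determinate single-headed programs, duplicate removal on all predicates
preserves confluence with no further condition.

The criterion is a sufficient one, and we do not claim that it is necessary.
Nor do we claim that it subsumes the criteria for term rewriting cited above.
Two questions remain: how to choose partial keys automatically, and which
conditions on kept heads allow Theorem~\ref{thm:mod} to be extended to
multi-headed programs.

\end{document}
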